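# Exponential separation between hyperbolic and Euclidean graph embedding

Claude

*Autonomous unpublished manuscript*

## Abstract

Hyperbolic space is used for graph embedding because it is expected to need far fewer dimensions than Euclidean space. However, the usual justification is a packing argument, which stops applying once the Euclidean dimension is logarithmic in the number $n$ of vertices. This paper determines, up to a polynomial, how many Euclidean dimensions are needed to replace $D$ hyperbolic dimensions. We prove that some graphs realized in hyperbolic dimension $O(\ln n)$ need Euclidean dimension $n^{\Omega(1)}$. We also prove that $2^{O(D)}\ln^3 n$ Euclidean dimensions always suffice. The exponential dependence on $D$ is necessary, and the exponent $3$ is optimal already in the hyperbolic plane. As a consequence, there are graph classes on which hyperbolic empirical risk minimization reaches risk $\epsilon$ from $O(n\epsilon^{-1}\ln^2\frac1\epsilon)$ labeled couples, whereas the same guarantee in Euclidean space of any dimension needs $\Omega(n\epsilon^{-1-c})$ couples, for an absolute constant $c>0$.

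## 1 Introduction

Graph embedding places the vertices of a graph in a metric space so that adjacent vertices are close and other couples are distant. The dimension of the space controls both the number of parameters and the amount of data needed to learn them. Hyperbolic space has attracted attention because it represents hierarchical data in very low dimension (Sarkar, 2011; Nickel & Kiela, 2017).

Suzuki et al. (2023) asked when this advantage survives learning from finite data. They combined a generalization bound with a lower bound on Euclidean approximation error, and found a data size beyond which the hyperbolic plane outperforms the Euclidean plane on a tree. A user, however, can raise the Euclidean dimension. Two observations show that the existing arguments do not settle that comparison.

- Every $n$-vertex tree can be realized in $O(\ln n)$ Euclidean dimensions (Frankl & Maehara, 1988a). Hence trees cannot exhibit a larger advantage.
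- A Euclidean unit ball of dimension $O(\ln n)$ contains $n$ points at mutual distances greater than one. Hence a shortage of volume cannot explain a larger advantage either.

It is therefore conceivable that hyperbolic geometry never saves more than a logarithmic factor. We show that it can save exponentially many dimensions. Our contributions are the following.

- We construct graphs with hyperbolic dimension $O(\ln n)$ and Euclidean dimension $n^{\Omega(1)}$.
- We show that every graph realized in $D$ hyperbolic dimensions can be realized in $2^{O(D)}\ln^3n$ Euclidean dimensions. Transitive closures of trees match this bound for fixed $D$, up to a factor $O((\ln\ln n)^3)$.
- We derive a separation in data size for empirical risk minimization that holds against every Euclidean dimension.

Section 2 fixes the setting, Section 3 states the main result, and Section 4 applies it. Section 5 gives the core construction. Sections 6 and 7 discuss earlier and future work. The longer proofs are in the supplementary materials.

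## 2 Preliminaries

**Notation.** We write $|x|$ for the Euclidean norm and $\mathrm{Ball}(x,r)$ for a closed Euclidean ball. For a finite set $X$, the space $L^2(X)$ uses the uniform probability measure. Its norm, and the norm of operators on it, are denoted by $\|\cdot\|$. We identify operators with matrices and write $\circ$ for the entrywise product. The forward difference of a sequence is $\Delta f_i=f_{i+1}-f_i$.

### 2.1 Realization and dimension

A metric space $(\mathcal W,d_{\mathcal W})$ **realizes** a finite graph $G=(V,E)$ if there are $F:V\to\mathcal W$ and $\theta>0$ such that, for all distinct $u,v$,
$$\{u,v\}\in E\iff d_{\mathcal W}(F(u),F(v))\le\theta .$$
This is the objective of Suzuki et al. (2023), imposed on every couple. Ties can be removed by slightly increasing $\theta$.

The least $N$ such that $\mathbb R^N$ realizes $G$ is its **sphericity** $\operatorname{sph}(G)$. It is at most $|V|-1$ (Maehara, 1984). We study
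$$\Phi(n,D):=\max\{\operatorname{sph}(G): G\text{ has }n\text{ vertices and is realized in }\mathbb H^D\}.$$
This function is nondecreasing in both arguments.

### 2.2 Hyperbolic space

We use the half-space model $\mathbb H^D=\mathbb R^{D-1}\times(0,\infty)$, where
$$\cosh d_{\mathbb H}\big((x,z),(x',z')\big)=\frac{|x-x'|^2+z^2+z'^2}{2zz'} .$$
Hyperbolic balls are Euclidean balls in this model. Taking hyperbolic radius $\theta/2$ shows that every graph realized in $\mathbb H^D$ is an intersection graph of closed balls in $\mathbb R^D$.

Our lower bounds use the following form of the known link between hyperbolic and weighted geometric graphs (cf. Bringmann et al., 2019).

**Lemma 1.** *Let $x_v\in\mathbb R^{D-1}$ and $w_v>0$ for $v\in V$. The graph that joins $u,v$ when $|x_u-x_v|^2<w_uw_v$ is realized in $\mathbb H^D$.*

*Proof.* Map $v$ to $(x_v,\varepsilon w_v)$ and put $\cosh\theta=1/(2\varepsilon^2)$. The distance is at most $\theta$ exactly when $|x_u-x_v|^2+\varepsilon^2(w_u^2+w_v^2)\le w_uw_v$. Since $V$ is finite, any small enough $\varepsilon>0$ works. ∎

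## 3 Euclidean dimension of hyperbolic graph embedding

The following is the main result.

**Theorem 2.** *There are absolute constants $c,C>0$ such that, for all $n\ge16$ and $D\ge2$:*

*(i) $\Phi(n,D)\ge c\,\min\{2^D,n\}^{c}$.*

*(ii) $\Phi(n,D)\ge c\,(\ln n/\ln\ln n)^3$.*

*(iii) $\Phi(n,D)\le C^D\ln^3n$. The same bound holds for the sphericity of every intersection graph of $n$ closed balls in $\mathbb R^D$.*

**Remark 3.** Regarding Theorem 2,

(a) Taking $D=\lceil\log_2n\rceil$ in (i) gives Euclidean dimension $n^{\Omega(1)}$.

(b) The three bounds and $\Phi(n,D)\le n-1$ give, uniformly in both parameters,
$$\ln\Phi(n,D)=\Theta\big(\min\{D+\ln\ln n,\ \ln n\}\big).$$

(c) The lower bounds place no restriction on the radius, margin, or numerical precision of the Euclidean embedding.

## 4 Examples

### 4.1 Taxonomies

The benchmark of Nickel & Kiela (2017) is the transitive closure of a taxonomy, in which an entity is joined to all its ancestors. Taking this closure changes the Euclidean dimension substantially.

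**Proposition 4.** *Join every node of the complete $\ell$-ary tree of height $2\ell$ to all its ancestors. The resulting graph is realized in $\mathbb H^2$ and has sphericity $\Omega(\ell^3)$.*

This graph has at most $2\ell^{2\ell}$ vertices, so Theorem 2(ii) follows.

### 4.2 Inner-product models

A $k$-dimensional dot product representation joins $u,v$ when $\langle y_u,y_v\rangle\ge1$, where $y_v\in\mathbb R^k$.

**Corollary 5.** *Some $n$-vertex graphs have dot product dimension $O(\ln n)$, but need dimension $n^{\Omega(1)}$ when adjacency is defined by thresholding Euclidean distance or cosine similarity.*

*Proof.* In hyperboloid coordinates $(x_0,x)$, adjacency means $\langle x,x'\rangle+\cosh\theta\ge x_0x_0'$. Thus $y=(x,\sqrt{\cosh\theta})/x_0$ is a dot product representation in dimension $D+1$. A cosine threshold is a distance threshold on the unit sphere. Now apply Theorem 2(i). ∎

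### 4.3 Data size: Euclidean vs hyperbolic

Let $G$ be an $n$-vertex graph realized in $\mathbb H^D$. We observe $S$ independent couples from an arbitrary distribution, each labeled by adjacency in $G$. An empirical risk minimizer (ERM) in $\mathcal W$ minimizes the empirical 0–1 loss over all maps and thresholds. We say that $\mathcal W$ **learns to risk $\epsilon$ from $S$ couples** if, for every such graph and distribution, with probability at least $3/4$ every ERM has expected risk at most $\epsilon$.

**Corollary 6.** *There is an absolute $c'>0$ with the following property. Let $\epsilon$ be sufficiently small, $n\ge1/\epsilon$, and $D=\lceil\log_2\frac1\epsilon\rceil$. Then $\mathbb H^D$ learns to risk $\epsilon$ from $O(n\epsilon^{-1}\ln^2\frac1\epsilon)$ couples. For every $N$, the space $\mathbb R^N$ needs $\Omega(n\epsilon^{-1-c'})$ couples.*

Like the bounds of Suzuki et al. (2023), this statement concerns guarantees for every minimizer. It does not exclude a Euclidean learner that chooses among minimizers using additional information.

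## 5 Core evaluation: a graph with large sphericity

The construction uses a finite subset of the sphere on which averaging just inside a given angle is almost the same as averaging just outside it.

**Lemma 7.** *For each $\sigma\in(0,1/8]$ there is $C_\sigma$ with the following property. Let $0<\eta\le1/16$ and $\Xi\subset[\sigma,1-\sigma]$ with $|\Xi|\le1/\eta$. There are $d\le C_\sigma\ln\frac1\eta$, a set $X\subset\mathbb S^{d-1}$ with $|X|\le\eta^{-C_\sigma}$, an orthonormal basis $(\varphi_\alpha)$ of $L^2(X)$, polynomials $p_\alpha$, and entrywise nonnegative matrices $T^\pm_\rho$ for $\rho\in\Xi$, such that:*

*(a) $\varphi_0=1$ and $p_0=1$. Every nonzero $p_\alpha(\rho)$ is a product of factors $(\rho-z)/(1-z)$ with $z\in[-\sigma,\sigma]$.*

*(b) $T_\rho^\pm(u,v)\ne0$ only if $\pm(\langle u,v\rangle-\rho)>0$.*

*(c) $\|T^\pm_\rho-\Lambda_\rho\|\le\eta$, where $\Lambda_\rho\varphi_\alpha:=p_\alpha(\rho)\varphi_\alpha$.*

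Fix the absolute constants
$$a=2^{-21},\qquad \sigma=2^{-2-40/a^2},\qquad K=\frac1{a^2\sigma}\in\mathbb Z .$$
For a large integer $J$, put
$$m=4J,\qquad \eta=2^{-40J}=(4\sigma)^{a^2J},\qquad w_i=a\Big(1+\frac im\Big)\quad(0\le i\le m).$$
The interval $[Kw_i^2/(1-\sigma),\,Kw_i^2/(1-2\sigma)]$ has length at least one. Choose an integer $b_i$ in it. Then
$$a^2K\le b_i\le K,\qquad s_i:=1-Kw_i^2/b_i\in[\sigma,2\sigma]. \tag{1}$$
Apply Lemma 7 to the set $\Xi$ of all numbers $s_i$ and $1-w_iw_l$.

Define $G_J$ on $X^K\times\{0,\dots,m\}$ by joining distinct vertices $(u,i)$ and $(v,l)$ when
$$\frac1K\sum_{b=1}^K\langle u_b,v_b\rangle>1-w_iw_l . \tag{2}$$
Finally, add a **hub** adjacent to every vertex.

**Theorem 8.** *The graph $G_J$ has $2^{O(J)}$ vertices and is realized in hyperbolic dimension $O(J)$. For all sufficiently large $J$, we have $\operatorname{sph}(G_J)>2^J$.*

Theorem 2(i) follows by taking $J$ to be a small constant multiple of $\min\{D,\log_2n\}$ and using the monotonicity of $\Phi$. Bounded values of $J$ are absorbed into $c$.

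## 6 Related work and comparison

Sphericity and dot product representations were studied by Maehara (1984), Frankl & Maehara (1988a), and Reiterman et al. (1989). The closest work is that of Bläsius et al. (2026), who define hyperbolic sphericity and prove that it never exceeds Euclidean sphericity. They illustrate the gap in the other direction with stars and trees. We know of no earlier superlogarithmic separation for this notion of embedding.

**Remark 9** (Comparison with earlier separations).

(a) Suzuki et al. (2023) bound Euclidean approximation error by counting stars that cannot be packed. Their graphs become realizable in dimension $O(\ln n)$, whereas ours remain unrealizable up to dimension $n^{\Omega(1)}$.

(b) Rawal & Vishwanath (2026) study Lipschitz prediction on an embedded hierarchy of depth $h$. They force a Lipschitz constant $\exp(\Omega(h/N))$ in a bounded subset of $\mathbb R^N$. That bound also comes from packing, and it becomes constant when $N$ is of order $\ln n$.

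Several ingredients of our proofs have earlier sources.

- **Theorem 8.** The closeness of nearby spherical averaging operators was used by Lafforgue (2008), and our use of it follows the relation between discrepancy and margin (Linial & Shraibman, 2009). Step 2 adapts spectral bounds for distance graphs (Bachoc et al., 2009) and the trace bound on rank (Alon, 2009). Approximating integral operators by sampled matrices is standard (Koltchinskii & Giné, 2000).
- **Theorem 2(iii).** We build on clique contraction (de Berg et al., 2018), balanced decompositions of fat objects (Chan & Huang, 2023), and the passage from ply to degeneracy (Miller et al., 1997). Lemma 12 is in the spirit of contact representations (Frankl & Maehara, 1988b) and embeddings along a degeneracy order (Avdiukhin et al., 2024).

## 7 Discussion on proof and future work

The proof of Theorem 8 shows that low dimension forces smoothness. Couples near the threshold in (2) must, on average, remain near the threshold in any Euclidean realization. In low dimension, this forces the realization to be close to a polynomial of low degree, first in $u$ and then in the weight $w$. Its mean squared displacement across inner product $1-w^2$ is then close to a polynomial that vanishes at $w=0$. But a common threshold makes that displacement constant. Dividing by $w$ gives an impossibly good polynomial approximation of $1/w$.

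Small margins are essential to this separation. The square root of hyperbolic distance embeds isometrically in Hilbert space (Faraut & Harzallah, 1974). If all non-edges have length at least $(1+\gamma)\theta$, with $0<\gamma\le1$, the Johnson–Lindenstrauss lemma therefore gives sphericity $O(\gamma^{-2}\ln n)$.

Our exponent $c$ is extremely small, and we have not optimized it. It remains open whether sphericity can be $n^{1-o(1)}$ when the hyperbolic dimension is polylogarithmic. A gap of $(\ln\ln n)^3$ also remains for fixed $D$.

---

# Supplementary Materials

## A Proof of Lemma 7

We first recall standard facts on spherical harmonics (see Atkinson & Han, 2012). Let $P_j=P_j^{(d)}$ be the Gegenbauer polynomial of degree $j$ for $\mathbb S^{d-1}$, normalized by $P_j(1)=1$.

- **(G1)** A bounded kernel $t(\langle u,v\rangle)$ acts on harmonics of degree $j$ with eigenvalue $\int tP_j\,d\nu$. Here $\nu$ is the law of $\langle u,v\rangle$, whose density is proportional to $(1-\rho^2)^{(d-3)/2}$.
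- **(G2)** On $[-1,1]$ we have $|P_j|\le1$, and hence $|P_j'|\le j^2$ by Markov's polynomial inequality. Also $P_j(\rho)=\mathbb E(\rho+\mathrm i\sqrt{1-\rho^2}\,Z)^j$, where $Z$ is a coordinate of a uniform point of $\mathbb S^{d-2}$.
- **(G3)** The zeros of $P_j$ are the eigenvalues of the symmetric tridiagonal matrix with zero diagonal and off-diagonal entries $\beta_1,\dots,\beta_{j-1}>0$, where
$$\frac r{2(2r+d)}\le\beta_r^2=\frac{r(r+d-3)}{(2r+d-2)(2r+d-4)}\le\frac rd .$$
Thus all zeros have modulus at most $2\sqrt{j/d}$, and for $j\ge2$ the largest is at least $\beta_{j-1}$.

We also use the spherical cap bound: a coordinate of a uniform unit vector in $\mathbb R^k$ has modulus greater than $t$ with probability at most $2e^{-kt^2/2}$.

**The continuous operators.** Put
$$L=\lceil(16/\sigma)\ln(4/\eta)\rceil,\qquad d=\lceil4L/\sigma^2\rceil,\qquad \gamma=\eta^2/L^2\le\sigma/2 .$$
By (G3), the polynomials $P_0,\dots,P_L$ have the form required in (a). For $j>L$ and $0\le\rho\le1-\sigma/2$, splitting the expectation in (G2) at $Z^2=1/2$ gives
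$$|P_j(\rho)|\le e^{-\sigma j/8}+2e^{-(d-1)/4}\le\eta^2. \tag{3}$$

Let $Y_0=1,Y_1,\dots,Y_{M-1}$ be an orthonormal basis of the harmonics of degree at most $L$, with degrees $j_\alpha$. Then $\sum_\alpha Y_\alpha^2=M\le2^{d+L}$. For $\rho\in\Xi$, let $I$ be either $(\rho,\rho+\gamma)$ or $(\rho-\gamma,\rho)$. Define
$$t_I(u,v)=\frac{\mathbf 1[\langle u,v\rangle\in I]}{\nu(I)},\qquad r_I(u,v)=t_I(u,v)-\sum_\alpha P_{j_\alpha}(\rho)Y_\alpha(u)Y_\alpha(v).$$
The integral operator of $r_I$ has norm at most $\eta^2$. Indeed, (G1) and (G2) bound its eigenvalues by $\gamma L^2$ in degrees at most $L$, and (3) bounds the others.

Since $\nu(I)\ge\frac\gamma2(\sigma/2)^{d/2}$, there is $C_1=C_1(\sigma)$ such that both $M$ and $\sup|r_I|$ are at most $\eta^{-C_1}$.

**Sampling.** Fix an integer $p\ge2C_1+4$ depending only on $\sigma$. Let $X$ consist of $q=\lceil2p^2\eta^{-(2C_1+3)p}\rceil$ independent uniform points of the sphere, which are almost surely distinct. Put $R_I=(r_I(u,v)/q)_{u,v\in X}$.

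Expand $\operatorname{tr}R_I^{2p}$ over index tuples. For a tuple with distinct indices, the expected product of kernel values is the trace of the $2p$-th power of the integral operator. The other tuples form a fraction at most $2p^2/q$. Therefore
$$\mathbb E\operatorname{tr}R_I^{2p}\le\eta^{2(2p-2)}\eta^{-2C_1}+\frac{2p^2}q\eta^{-2pC_1}\le2\eta^{3p}.$$
It follows that $\Pr(\|R_I\|>\eta/2)\le2(4\eta)^p$. Summed over the at most $2/\eta$ intervals, this is at most $1/4$.

Define $A:\mathbb R^M\to L^2(X)$ by $Ae_\alpha=Y_\alpha|_X$, and put $\Gamma=A^*A$. Then $\mathbb E\|\Gamma-\mathrm{Id}\|_{\rm HS}^2\le M^2/q$, so $\Pr(\|\Gamma-\mathrm{Id}\|>\eta/12)\le1/4$. Fix $X$ for which none of these bad events occurs.

**The basis.** The isometry $A\Gamma^{-1/2}$ is within $\eta/12$ of $A$. Compose it with the plane rotation taking $A\Gamma^{-1/2}e_0$ to the unit vector $Ae_0=1$. This gives an isometry $U$ with $Ue_0=1$ and $\|U-A\|\le\eta/6$.

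Set $\varphi_\alpha=Ue_\alpha$ and $p_\alpha=P_{j_\alpha}$. Complete these vectors to an orthonormal basis, giving each added vector the zero polynomial. Let $T_\rho^\pm=(t_I(u,v)/q)_{u,v}$ for the two choices of $I$. Then (a) and (b) hold. With $Q=\operatorname{diag}(P_{j_\alpha}(\rho))$,
$$\|T^\pm_\rho-\Lambda_\rho\|\le\|R_I\|+\|AQA^*-UQU^*\|\le\eta/2+\eta/2 ,$$
which proves (c). ∎

## B Proof of Theorem 8

Give $(u,i)$ position $(u_1,\dots,u_K)/\sqrt{2K}$ and weight $w_i$. Give the hub position $0$ and weight $1/a$. Lemma 1 realizes $G_J$ in $\mathbb H^{Kd+1}$. The bounds on dimension and size follow from Lemma 7, because $K$ and $\sigma$ are absolute constants.

Suppose that $\mathbb R^N$ realizes $G_J$, with $1\le N\le2^J$. Normalize the threshold to one and put the hub at the origin. Write $F_i(u)$ for the image of $(u,i)$, so that $|F_i(u)|\le1$, and write $F_{i,c}$ for its coordinates. For large $J$ we have $K\eta\le1$ and
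$$\delta:=20K2^KN\eta\le2^{-38J}. \tag{4}$$

We use the product basis $\varphi_\alpha$ of $L^2(X^K)$, where now $\alpha=(\alpha_1,\dots,\alpha_K)$, and we put $p_\alpha=\prod_bp_{\alpha_b}$. For $B\subset[K]=\{1,\dots,K\}$, let $\deg_B\alpha=\sum_{b\in B}\deg p_{\alpha_b}$, with the convention that the zero polynomial has degree $+\infty$. Write $\deg\alpha=\deg_{[K]}\alpha$.

Let $T^\pm_{\rho,B}$ and $\Lambda_{\rho,B}$ be the tensor products that apply the corresponding operator in each coordinate of $B$ and the identity elsewhere. By Lemma 7(a), all eigenvalues of $\Lambda_{\rho,B}$ lie in $[0,1]$. Hence
$$\|T^\pm_{\rho,B}-\Lambda_{\rho,B}\|\le(1+\eta)^K-1\le2K\eta. \tag{5}$$

### Step 1: Inequalities force approximate equalities

Put $h_i=\frac12|F_i|^2-\frac14$, so that $|h_i|\le\frac14$. Fix $i,l$ and define
$$k(u,v)=\tfrac12\big(1-|F_i(u)-F_l(v)|^2\big)=\langle F_i(u),F_l(v)\rangle-h_i(u)-h_l(v).$$
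For any matrix $M$ and scalar functions $f,g$,
$$\langle f,(M\circ k)g\rangle=\sum_c\langle fF_{i,c},M(gF_{l,c})\rangle-\langle fh_i,Mg\rangle-\langle f,M(gh_l)\rangle. \tag{6}$$
By Cauchy–Schwarz, $\|M\circ k\|\le\frac32\|M\|$.

Suppose $\rho\in\Xi$ and $|B|(1-\rho)=Kw_iw_l$. By (2) and Lemma 7(b), we have $k\ge0$ on the support of $T^+_{\rho,B}$ and $k<0$ on the support of $T^-_{\rho,B}$. Thus, entrywise,
$$0\le T^+_{\rho,B}\circ k\le(T^+_{\rho,B}-T^-_{\rho,B})\circ k .$$
The operator norm is monotone on entrywise nonnegative matrices, so (5) gives $\|T^+_{\rho,B}\circ k\|\le6K\eta$. Using (5) once more,
$$\|\Lambda_{\rho,B}\circ k\|\le9K\eta\qquad\text{whenever }\rho\in\Xi\text{ and }|B|(1-\rho)=Kw_iw_l. \tag{7}$$

### Step 2: Low dimension forces low degree in the position

Fix $i$ and a set $B$ of size $b_i$. By (1), inequality (7) applies with $l=i$ and $\rho=s_i$. Write $\Lambda=\Lambda_{s_i,B}$, and let $\mathbb E_B$ denote averaging over the coordinates in $B$. The eigenvalues of $\Lambda$ are nonnegative, and $\varphi_0=1$ and $p_0=1$. Therefore $\Lambda\succeq\mathbb E_B$.

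Let $W$ be the projection of $F_i$ onto the basis vectors with $\deg_B\alpha\ge a^2J$. Each factor $(s_i-z)/(1-z)$ is at most $4\sigma$, so every coordinate of $W$ satisfies
$$\|\Lambda W_c\|\le(4\sigma)^{a^2J}\|W_c\|=\eta\|W_c\|.$$
Apply (6) and (7) with $f=g=W_c$, and sum over $c$. We obtain
$$\sum_{c,c'}\|\mathbb E_B(W_cF_{i,c'})\|^2\le\sum_{c,c'}\langle W_cF_{i,c'},\Lambda(W_cF_{i,c'})\rangle\le\big(\tfrac12\eta+9K\eta\big)\|W\|^2. \tag{8}$$

The projection defining $W$ acts only on the coordinates in $B$. For every value of the other coordinates, we therefore have $\mathbb E_B(WF_i^\top)=\mathbb E_B(WW^\top)$. This $N\times N$ matrix has trace $\mathbb E_B|W|^2$, so its squared Hilbert–Schmidt norm is at least $(\mathbb E_B|W|^2)^2/N$. By Jensen's inequality, the left side of (8) is at least $\|W\|^4/N$. Consequently,
$$\|W\|^2\le10KN\eta .$$

If $\deg\alpha>J$, then its $b_i$ coordinates of largest degree form a set $B$ with $\deg_B\alpha\ge a^2J$, by (1). Let $\widehat F_i(\alpha)\in\mathbb R^N$ be the coefficients of $F_i$ in our basis. Summing over the at most $2^K$ sets $B$ gives
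$$\sum_{\deg\alpha>J}|\widehat F_i(\alpha)|^2\le\delta/2. \tag{9}$$

### Step 3: Low degree in the position forces low degree in the weight

Let $f_i=(\widehat F_i(\alpha))_{\deg\alpha\le J}$. This is a Euclidean vector with $|f_i|\le1$. From now on, sums over $\alpha$ are restricted to $\deg\alpha\le J$.

Put $H_i=\mathbb Eh_i$. Apply (6) and (7) with $B=[K]$, $\rho=1-w_iw_l$, and constant test functions. Together with (9), this gives
$$\Big|\sum_\alpha p_\alpha(1-w_iw_l)\langle f_i(\alpha),f_l(\alpha)\rangle-H_i-H_l\Big|\le\delta\qquad(0\le i,l\le m). \tag{10}$$

Let $\mu(x)=(1-2x)^{-J}=\sum_r\mu_rx^r$. The polynomial $p_\alpha(1-x)$ is a product of at most $J$ factors $1-\kappa x$ with $0<\kappa\le2$, and
$$\frac{1-\kappa x}{1-2x}=1+\frac{(2-\kappa)x}{1-2x}.$$
Hence, for $|x|<1/2$,
$$\mu(x)\,p_\alpha(1-x)=\sum_{r\ge0}c_{\alpha,r}x^r,\qquad c_{\alpha,r}\ge0,\quad c_{\alpha,0}=1. \tag{11}$$

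Fix $0\le j\le m-J$, and let $\lambda_i$ be the coefficients for which $\Delta^Jf_j=\sum_i\lambda_if_i$. Then $\sum_i|\lambda_i|=2^J$, and $\sum_i\lambda_iw_i^r=0$ for $r<J$.

For $0\le x\le4a^2$ we have $\mu(x)\le2^J$ and
$$\sum_{r\ge J}\mu_rx^r\le(4x)^J\mu(1/4)\le(32a^2)^J .$$
It follows that $|\sum_i\lambda_i\mu(w_iw_l)|\le(64a^2)^J$ for every $l$.

Multiply the expression inside the absolute value in (10) by $\lambda_i\lambda_l\mu(w_iw_l)$, and sum over $i,l$. Using (11), $|H_l|\le1/4$, and (4), we get
$$\sum_\alpha\sum_{r\ge0}c_{\alpha,r}\Big|\sum_i\lambda_iw_i^rf_i(\alpha)\Big|^2\le(128a^2)^J+8^J\delta\le2\cdot2^{-35J}.$$
All terms on the left are nonnegative, and those with $r=0$ sum to $|\Delta^Jf_j|^2$. Thus $|\Delta^Jf_j|\le2^{-17J}$.

Let $g_i$ be the vector-valued polynomial in $i$, of degree less than $J$, that agrees with $f_i$ at $i=0,\dots,J-1$. Summing the differences of $f_i-g_i$ successively $J$ times gives
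$$|f_i-g_i|\le\binom iJ2^{-17J}\le2^{-13J}\qquad(0\le i\le m). \tag{12}$$

### Step 4: A common threshold is impossible

We have $2H_i=\|F_i\|^2-\frac12$. Hence (9) and the case $l=i$ of (10) imply
$$\Big|\sum_\alpha\big(1-p_\alpha(1-w_i^2)\big)|f_i(\alpha)|^2-\frac12\Big|\le2\delta. \tag{13}$$
Put
$$r_\alpha(i)=\frac a{w_i}\big(1-p_\alpha(1-w_i^2)\big).$$
Since $p_\alpha(1)=1$, this is a polynomial in $i$ of degree less than $2J$, or zero. Its values at $0,\dots,m$ lie in $[0,1]$. Therefore $Q(i)=\sum_\alpha r_\alpha(i)|g_i(\alpha)|^2$ is a polynomial with $\Delta^mQ=0$, because $m=4J$.

Multiply (13) by $a/w_i=m/(m+i)$, and use (12) and $|f_i|\le1$. This gives
$$\Big|Q(i)-\frac m{2(m+i)}\Big|\le2\delta+3\cdot2^{-13J}\le4\cdot2^{-13J}\qquad(0\le i\le m).$$
The $m$-th difference of $m/(m+i)$ at zero has modulus
$$\frac{m\cdot m!}{m(m+1)\cdots(2m)}=\binom{2m}m^{-1}\ge2^{-8J}.$$
Taking $m$-th differences thus yields $\frac12\,2^{-8J}\le2^{4J}\cdot4\cdot2^{-13J}$. This is false for $J>3$, so no realization with $N\le2^J$ exists. ∎

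## C Proof of Theorem 2(iii)

By Section 2.2, it suffices to treat $n$ closed balls of positive radius in $\mathbb R^D$. A **group** is a nonempty family of balls with a common point. It **covers** a point if one of its balls contains that point.

We use the following observation twice.

**(P)** There is a set of at most $(2\lambda+3)^D$ points that pierces every ball of radius at least $r$ meeting $\mathrm{Ball}(x,\lambda r)$.

Indeed, each such ball contains a ball of radius $r$ centered in $\mathrm{Ball}(x,(\lambda+1)r)$. A maximal $r$-separated subset of the latter ball pierces them all, and a volume comparison bounds its size.

**Lemma 10.** *The balls can be partitioned into groups so that each point is covered by at most $3\cdot323^D(1+\log_2n)$ groups.*

*Proof.* A ball has scale $i$ if its radius lies in $[2^i,2^{i+1})$. Choose a maximal $2^i$-separated subset of the centers of scale $i$, and call its members anchors. Assign each ball of that scale to an anchor within $2^i$ of its center. The ball then lies within $3\cdot2^i$ of its anchor.

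By a volume comparison, we can greedily color these anchors with $17^D$ colors so that anchors of equal color are more than $8\cdot2^i$ apart. Classify the balls by anchor color and by scale modulo $3$. There are at most $3\cdot17^D$ classes.

We claim that a connected subfamily of one class, with largest scale $i$, has a union of diameter at most $8\cdot2^i$. By induction on the scale, each component formed by its balls of smaller scale has diameter at most $8\cdot2^{i-3}=2^i$. Each such component touches a ball of scale $i$. Hence the whole union lies within $4\cdot2^i$ of the anchors of scale $i$ in this class. These neighborhoods are disjoint closed balls, so the union lies in one of them. This proves the claim.

Now take any nonempty subfamily of one class, and insert its balls in nondecreasing order of radius. Let $\mathrm{Ball}(x,r)$ be the first whose insertion creates a component $\mathcal K$ containing more than half of the subfamily. By the claim, the union of $\mathcal K$ lies in $\mathrm{Ball}(x,8r)$. Remove every ball of radius at least $r$ that meets $\mathrm{Ball}(x,8r)$. By (P), the removed balls split into at most $19^D$ groups.

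No remaining ball outside $\mathcal K$ meets a ball of $\mathcal K$. If it had been inserted earlier it would belong to $\mathcal K$, and if later it would have been removed. Remaining components outside $\mathcal K$ therefore contain less than half of the subfamily. Those inside $\mathcal K$ contain at most half, by the choice of $\mathrm{Ball}(x,r)$.

Recurse on the remaining components. Their unions are disjoint, so a given point is covered by at most $19^D$ groups at each of at most $1+\log_2n$ recursion levels. Summing over the classes proves the lemma. ∎

Let $H$ be the graph on the groups that joins two groups when a ball of one meets a ball of the other.

**Lemma 11.** *The vertices of $H$ can be ordered so that each has at most $k=\lceil3\cdot3553^D(1+\log_2n)\rceil$ earlier neighbors.*

*Proof.* Let $x_Q$ be a common point of the group $Q$, and let $r_Q$ be its largest radius. Order the groups by nonincreasing $r_Q$. All balls of $Q$ lie in $\mathrm{Ball}(x_Q,2r_Q)$.

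Let $Q'$ be an earlier neighbor, and take a ball of $Q'$ that meets a ball of $Q$. If its radius is less than $r_Q$, then $|x_{Q'}-x_Q|\le4r_Q$, and we replace it by the largest ball of $Q'$. In either case, $Q'$ has a ball of radius at least $r_Q$ meeting $\mathrm{Ball}(x_Q,4r_Q)$. By (P), it covers one of $11^D$ points depending only on $Q$. Now apply Lemma 10. ∎

**Lemma 12.** *Put $t=1/(4k)$. There are unit vectors $g_Q$ in dimension $O(k^2\ln n)$ whose inner products equal $t$ on edges of $H$ and have modulus at most $2t/3$ on non-edges.*

*Proof.* Work in dimension $k+\lceil18t^{-2}\ln(4n)\rceil$, and choose the vectors in the order of Lemma 11.

The Gram matrix of the earlier neighbors of $Q$ is $\mathrm{Id}+E$, where every absolute row sum of $E$ is at most $kt=1/4$. Hence some linear combination $y$ of their vectors, with coefficients of modulus at most $4t/3$, has inner product $t$ with each of them. It satisfies $|y|^2\le t/3$. It also satisfies $|\langle y,g_{Q'}\rangle|\le k(4t/3)t=t/3$ for every earlier non-neighbor $Q'$.

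By the cap bound and a union bound, there is a unit vector $\xi$ orthogonal to the earlier neighbors' vectors with $|\langle\xi,g_{Q'}\rangle|\le t/3$ for all earlier $Q'$. Set $g_Q=y+\sqrt{1-|y|^2}\,\xi$. ∎

*Proof of Theorem 2(iii).* By Lemma 11, $H$ has a proper coloring $\chi$ with $k+1$ colors. Let the ball of vertex $v$ have center $c_v$, radius $r_v$, and group $Q_v$. Fix $Z\ge2\max_vr_v^2$, and define
$$F(v)=\Big(g_{Q_v},\ \varepsilon c_v,\ \varepsilon r_v,\ \varepsilon\sqrt{Z-2r_v^2}\;e_{\chi(Q_v)}\Big),\qquad\theta^2=2-2t+2\varepsilon^2Z .$$
There are three cases.

- If $Q_u$ and $Q_v$ are adjacent, their colors differ, and
$$|F(u)-F(v)|^2-\theta^2=\varepsilon^2\big(|c_u-c_v|^2-(r_u+r_v)^2\big).$$
This is nonpositive exactly when the balls meet.
- If $Q_u=Q_v$, the balls meet, and $|F(u)-F(v)|\to0$ as $\varepsilon\to0$.
- Otherwise the balls are disjoint, and $|F(u)-F(v)|^2\ge2-4t/3$.

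Thus $F$ realizes the graph for small $\varepsilon>0$. Its dimension is $O(k^2\ln n+D)\le C^D\ln^3n$. ∎

## D Proof of Proposition 4

**Hyperbolic realization.** We use Lemma 1 with positions on a line. Given representations of the child subtrees, translate them far apart and add the root with a sufficiently large weight. Induction gives a realization in $\mathbb H^2$.

**Some subtree has small radius.** Let $F$ be a realization in $\mathbb R^N$ with threshold one, and assume $\ell\ge100$. For a node $v$, let $\mathrm{Ball}(m_v,r_v)$ be the smallest ball containing the images of the leaves below $v$. Its center is a convex combination of leaf images on its boundary. Hence, for every $x$,
$$\max_{y\text{ a leaf below }v}|x-F(y)|^2\ge r_v^2+|x-m_v|^2. \tag{14}$$
Let $\frac12+e_j$ be the minimum of $r_v^2$ over nodes of height $j$. The sequence $e_j$ is nondecreasing and at most $1/2$.

Take $v$ attaining the minimum at height $j+1$. For each child $u$, apply (14) to $u$ with $x=F(u)$ and with $x=m_v$. This gives
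$$|F(u)-m_u|^2\le\tfrac12-e_j,\qquad|m_u-m_v|^2\le e_{j+1}-e_j .$$
The images of the $\ell$ children have mutual distances greater than one. By the variance identity, any ball containing them has squared radius at least $\frac12-\frac1{2\ell}$. Therefore
$$\sqrt{e_{j+1}-e_j}\ge\sqrt{\tfrac12-\tfrac1{2\ell}}-\sqrt{\tfrac12-e_j}.$$
If $e_j\ge1/\ell$, this implies $e_{j+1}\ge e_j+e_j^2/8$, and hence $1/e_{j+1}\le1/e_j-1/9$. If $e_\ell>9/\ell$, then $\ell$ iterations would give $1/e_{2\ell}<0$. So $e_\ell\le9/\ell$.

Thus $\ell^\ell$ points at mutual distances greater than one lie in a ball of squared radius $\frac12+\frac9\ell$. Lift them to the sphere of that radius using one more coordinate, which does not decrease distances, and normalize. We obtain $\ell^\ell$ unit vectors with pairwise inner products at most $s=18/\ell$. Regard them as vectors in $\mathbb R^d$, where $d=N+2\ge3$.

**A spherical code bound.** We use the following case of Levenshtein's bound (Levenshtein, 1998). A set of unit vectors in $\mathbb R^d$ whose pairwise inner products are at most the largest zero of $P_k^{(d+2)}$ has at most $2\binom{d+k-1}k$ elements.

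Put $j=\lceil4s^2(d+2)\rceil$, which is at most $(d+2)/2$, and put $k=j+1$. By (G3), the largest zero of $P_k^{(d+2)}$ is at least $\sqrt{j/(4(d+2))}\ge s$. Hence
$$\ell\ln\ell\le\ln2+k\ln\big(e(1+d/k)\big)=O\big((N/\ell^2+1)\ln\ell\big).$$
This gives $N=\Omega(\ell^3)$. ∎

## E Proof of Corollary 6

**Hyperbolic space.** Each predicted label is decided by one cubic inequality in $nD+1$ real parameters, namely the half-space coordinates and $\cosh\theta$. A class defined by one polynomial inequality of bounded degree in $p$ parameters has VC dimension $O(p)$ (Goldberg & Jerrum, 1995). For a class of VC dimension $v$, a sample of $O(v\epsilon^{-1}\ln\frac1\epsilon)$ realizable examples ensures, with probability at least $3/4$, that every consistent hypothesis has risk at most $\epsilon$ (Blumer et al., 1989). This proves the upper bound.

**Euclidean space.** Suppose $\mathbb R^N$ learns to risk $\epsilon$ from $S$ couples, and put $n_0=\lfloor\epsilon^{-1/2}\rfloor$. Take a graph attaining $\Phi(n_0,D)$, pad it with isolated vertices, and sample uniformly from the couples of its original vertices. Each such couple has probability greater than $\epsilon$, so risk at most $\epsilon$ requires an exact realization. Theorem 2(i) gives $N\ge cn_0^c$.

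Put $N'=\min\{N,n_0\}$. Place $N'$ vertices at the standard basis vectors of $\mathbb R^{N'}$, and place every other vertex at a point $y\in\{\pm1\}^{N'}$. Since $|y-e_i|^2=N'+1-2y_i$, the threshold $\sqrt{N'+1}$ allows every labeling of the $N'(n-N')$ couples between the two parts.

Now let the true graph be complete. Give one of these couples probability $1-4\epsilon$, and spread the remaining mass uniformly over the other $M=N'(n-N')-1$. If $S\le M/(32\epsilon)$, Markov's inequality shows that, with probability at least $3/4$, at least half of these $M$ couples are unobserved. Some ERM labels all the unobserved ones as non-edges, and its risk is at least $2\epsilon$. Therefore $S>M/(32\epsilon)=\Omega(n\epsilon^{-1-c'})$. ∎
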